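# Identifying perfect adaptation by counting equations and variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable of a dynamical system adapts perfectly if a lasting change of input disturbs it only temporarily. Blom and Mooij gave two criteria for this behavior, one based on the model equations and one based on equilibrium data from a soft intervention. We give short, self-contained proofs of both. Their search along a chain of matched equations and ancestors is replaced by one counting identity. It shows that, unless every variable is solved for together with its own equation, some variable is determined before its own equation is used, and this variable adapts. We also treat a case that the original argument overlooks. Perfect adaptation is still possible there, but the input may have to enter several equations.

## 1 Introduction

Many regulatory systems restore a quantity to its former level even though the disturbance that moved it persists. This is called *perfect adaptation*. Since time series are often unavailable, it is useful to be able to recognize it from the structure of a model or from measurements at equilibrium.

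Blom and Mooij [1] do both by means of causal ordering. Their Theorem 1 compares the variables that an input reaches in the dynamic equations with those that it reaches in the equilibrium equations. Their Theorem 2, which carries the combinatorial work, infers that a system is capable of perfect adaptation from the outcome of one intervention.

In this work we prove both theorems from the definitions. The idea is to solve the equilibrium equations step by step and to record when each equation is used and when each variable is found. Every step uses as many equations as it finds variables, so the two lists of step numbers have the same sum. If one variable is out of step with its own equation, then some variable is ahead of its own equation. An input to that equation moves the variable but cannot change its equilibrium value.

The conclusion of Theorem 2 needs some care. An input in [1] may enter several equations, as in the enzyme example of that paper, and we prove the theorem in full with this meaning. The original proof aims at the stronger conclusion that an input to a single equation suffices. We obtain that conclusion in all cases but one, and show by example that it can fail in the remaining case.

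## 2 Background

We recall causal ordering in Section 2.1 and discuss earlier work in Section 2.2.

### 2.1 Causal ordering

Let $F$ be a finite set of equations in endogenous variables $V$ and exogenous random variables $U$. Suppose that there is a *perfect matching*, that is, a bijection $M\colon F\to V$ such that $M(f)$ occurs in $f$. Draw an arrow $v\to f$ whenever $v$ occurs in $f$, and an arrow $f\to M(f)$ for every $f$. Write $a\preceq b$ if there is a directed path from $a$ to $b$, possibly of length zero. Write $a\sim b$ if $a\preceq b\preceq a$.

The classes of $\sim$ are the *clusters*. Together with the arrows between them they form the *causal ordering graph*. Appendix A checks that this is the graph used in [1]. By construction $f\sim M(f)$. Number the clusters in topological order and let $\rho(a)$ be the number of the cluster of $a$, so that

$$a\preceq b\ \Longrightarrow\ \rho(a)\le\rho(b),\qquad\qquad a\sim b\iff\rho(a)=\rho(b).$$

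The equations are *uniquely solvable* (with respect to the causal ordering graph) if the following holds for almost every value of $U$. For each cluster and all values of the variables outside it, the equations in the cluster have exactly one solution for the variables in the cluster. A *soft intervention* changes one equation without changing which variables occur in it.

The *Markov ordering graph* has an edge $v\to w$ between variables if $v\not\sim w$ and $v$ occurs in an equation of the cluster of $w$. We call descendants in this graph *Markov descendants*, counting each variable as its own descendant. For $f\in F$ and $w\in V$,

$$f\preceq w\ \Longrightarrow\ w\text{ is a Markov descendant of some variable }z\sim f. \tag{1}$$

Indeed, a path from $f$ to $w$ can leave a cluster only from a variable. These exit variables, followed by $w$, form a path in the Markov ordering graph.

### 2.2 Related work

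Causal ordering is due to Simon [2] and its formulation by matchings to Nayak [3]. The clusters are the blocks of Dulmage and Mendelsohn [4]. Blom, van Diepen and Mooij [5] introduced the Markov ordering graph and showed that a soft intervention affects only descendants of its target in the causal ordering graph. Lemma 1 below is essentially their Theorem 20, and we prove it by the usual substitution along the ordering (see also [6]). Related structural criteria for invariance at equilibrium appear in [7, 8]. Desai, Parimi and Singh [9] add an analysis of stability and noise to the setting of [1].

To our knowledge, the only earlier argument for Theorem 2 is that of [1, Appendix A]. It handles the two conditions of the theorem separately. For the second, it passes repeatedly from an equation to its matched variable and then to that variable's own equation. It distinguishes two cases at each stage and derives termination from nested sets of ancestors. It also imports from [5] the theorem on soft interventions and the fact that the graph does not depend on the matching.

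We keep from [1] the aim of finding a variable that is not reached by its own equilibrium equation. We find that variable by comparing two sums, under both conditions at once and without imported results. Summing vertex labels over a perfect matching is a standard device, familiar from the assignment problem [10]. Our contribution is its use here, together with the treatment of the overlooked case.

## 3 Perfect adaptation

We start with an example and then describe the general setting, which is that of [1].

### 3.1 Example

Consider a reduced form of the bathtub model of Iwasaki and Simon [11], with water level $X_1$, outflow $X_2$, inflow $U>0$ and drain size $I>0$:

$$\dot X_1=U-X_2,\qquad \dot X_2=IX_1-X_2 .$$

At equilibrium the first equation gives $X_2=U$, after which the second gives $X_1=U/I$. The outflow is thus known before its own equation is used. A change of $I$ alters $\dot X_2$ at once, but $X_2$ eventually returns to $U$.

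### 3.2 Models and their graphical representations

A *model* has real variables $X_1,\dots,X_n$, represented by vertices $v_1,\dots,v_n$, and equations $g_1,\dots,g_n$. Each $g_k$ is either a differential equation $\dot X_k=h_k(X,U,I)$ or a static equation $0=h_k(X,U,I)$ in which $X_k$ occurs. Here $I$ is an input signal. This indexing expresses the hypothesis of [1] that the dynamic equations have a perfect matching extending the natural labelling. The matching $g_k\mapsto v_k$ yields the *dynamic causal ordering graph*.

The *equilibrium equation* $f_k$ is $h_k=0$, possibly after cancelling a factor that vanishes nowhere. As in [1], we assume that $f_1,\dots,f_n$ have a perfect matching $M$, which need not send $f_k$ to $v_k$. It yields the *equilibrium causal ordering graph*. From now on, $\preceq$, $\sim$, $\rho$, unique solvability and Markov descendants refer to the equilibrium equations. In either graph, the input *reaches* a variable if it occurs in an equation with a directed path to that variable.

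Start the system at equilibrium and switch the input to a new constant value. A variable *responds* if at some later time its distribution differs from what it would have been without the switch. The system *equilibrates* if it converges almost surely to a solution of the new equilibrium equations. A variable *perfectly adapts* if it responds and converges almost surely to its original value.

A system is *capable of perfect adaptation* if some variable perfectly adapts to some input. As in the proof in [1], this input may be newly introduced, with an initial value at which the equations are the given ones.

## 4 Identification of perfect adaptation

We prove the criterion for models in Section 4.1 and the criterion for data in Section 4.2.

### 4.1 Identification via causal ordering

The return to the original value rests on the following lemma.

**Lemma 1.** *Take uniquely solvable equilibrium equations and change some of them. If no changed equation $f$ satisfies $f\preceq v$, then almost surely every solution of the new equations gives $v$ its original value.*

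*Proof.* We use induction on $\rho(v)$. The equations in the cluster of $v$ are unchanged. Any variable outside the cluster that occurs in them has smaller $\rho$ and satisfies the same hypothesis, so it keeps its value. By unique solvability, the variables in the cluster keep their values too. ∎

In particular, the original equations have only one solution. The transient response is the subject of Assumption 1 of [1], which we retain.

**Assumption 1.** A variable that the input reaches in the dynamic causal ordering graph responds to a change of the input.

**Theorem 1.** *Consider a model that is uniquely solvable at the initial value of the input. Suppose that the input reaches $v_k$ in the dynamic causal ordering graph but not in the equilibrium causal ordering graph. If Assumption 1 holds and the system equilibrates, then $X_k$ perfectly adapts.*

*Proof.* By Assumption 1, $X_k$ responds. The switch changes only equations that contain the input, and no such equation $f$ satisfies $f\preceq v_k$. By Lemma 1, the limit of $X_k$ is its original value. ∎

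### 4.2 Identification from data

As in [1], the next theorem inherits the provisos of Theorem 1. Assumption 1 and equilibration are assumed for the input named in the conclusion.

**Theorem 2.** *Consider a model and a soft intervention on $f_i$, with unique solvability before and after the intervention. Assume that the intervention alters the equilibrium distribution of every variable $v$ with $f_i\preceq v$. Suppose that at least one of the following holds:*

1. *the equilibrium distribution of $X_i$ is not altered;*
2. *the equilibrium distribution of some variable that is not a Markov descendant of $v_i$ is altered.*

*Then the system is capable of perfect adaptation. More precisely:*

*(a) If $f_i\not\sim v_i$, then some variable $X_k$ perfectly adapts to inputs that enter only its own equation $g_k$.*

*(b) If $f_i\sim v_i$, then condition 1 fails and the cluster of $v_i$ contains at least two variables. Moreover, for some $j\ne i$, the variable $X_i$ perfectly adapts to the input $I$, initially zero, that replaces $X_j$ by $X_j+I$ in all right-hand sides.*

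*Proof.* (a) The matching $M$ is a bijection from equations to variables that preserves $\rho$. Hence

$$\sum_{k=1}^n\bigl(\rho(f_k)-\rho(v_k)\bigr)=0. \tag{2}$$

The $i$-th term is nonzero, so some term is positive, say the $k$-th. Then $f_k\not\preceq v_k$. An input that enters only $g_k$ therefore does not reach $v_k$ in the equilibrium graph. It does reach $v_k$ in the dynamic graph, through $g_k\to v_k$. Theorem 1 applies.

(b) Since $f_i\preceq v_i$, the distribution of $X_i$ is altered. So condition 2 holds, say for the variable $w$. Lemma 1 gives $f_i\preceq w$. By (1), $w$ is a Markov descendant of a variable $z\sim f_i$, and $z\neq v_i$ by the choice of $w$. If $X_i$ were the only variable in $f_i$, the two would be matched and no arrow would enter $\{f_i,v_i\}$, contradicting $z\preceq f_i$. Thus $f_i$ contains some $X_j$ with $j\ne i$.

The stated input therefore occurs in $g_i$, and $X_i$ responds by Assumption 1. Let $X'$ be the new equilibrium and $e_j$ the $j$-th unit vector. Then $X'+Ie_j$ solves the original equilibrium equations, so it is the original equilibrium. Since $j\ne i$, the coordinate $X'_i$ has its original value. ∎

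For the bathtub of Section 3.1 the clusters are $\{f_1,v_2\}$ and $\{f_2,v_1\}$, in this order, and the terms of (2) are $-1$ and $+1$. Changing the drain size is an intervention on $f_2$ that satisfies condition 1. Adding extra inflow is an intervention on $f_1$ that satisfies condition 2. In both cases the positive term singles out the outflow.

**Remark.** Case (b) disappears if condition 2 is required of a variable that is not a Markov descendant of *any* variable in the cluster of $v_i$, because the variable $z$ in the proof then cannot exist. With this version of the condition, an input to a single equation always suffices. The two versions agree when $v_i$ is the only variable in its cluster, as in the bathtub, viral infection, negative feedback and protein pathway models of [1]. Appendix B shows that, with condition 2 as originally stated, an input to a single equation need not suffice.

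## 5 Discussion and conclusion

We derived both criteria of Blom and Mooij from the definitions. Wherever the experiment shows that $f_i$ and $v_i$ lie in different clusters, identity (2) replaces their iterative search. It also locates adapting variables, since every positive term yields one.

The two cases of Theorem 2 differ in what they reveal. In case (a), a variable is insensitive at equilibrium to every change of its own equation, which is a real structural constraint. The adaptation in case (b) is a much weaker property. The same offset works in any uniquely solvable model in which some $f_i$ contains a variable other than $X_i$. For experiments on systems whose clusters may contain several variables, the version of condition 2 in the Remark is therefore the informative one.

## Appendix A. The two descriptions of causal ordering agree

The algorithm in [1] omits the arrows $M(f)\to f$, computes strongly connected components, and then merges each vertex with its matched partner. The only arrow leaving $f$ goes to $M(f)$. Restoring the omitted arrows therefore creates no simple cycles other than $M(f)\to f\to M(f)$, so it performs exactly this merge. In both descriptions, the arrows between clusters lead from a variable to the other clusters in whose equations it occurs. Hence the clusters and the directed paths are the same.

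The choice of matching is known to be immaterial [4, 5], and this also follows from (2). Let $M'$ be another perfect matching. For every $f$, the arrow $M'(f)\to f$ gives $\rho(M'(f))\le\rho(f)$. The two sides have equal sums over $f$, so equality holds throughout and $M'(f)\sim f$. Every arrow defined by $M'$ can thus be replaced by a path defined by $M$. By symmetry, both matchings give the same relation $\preceq$.

## Appendix B. An input to a single equation may not suffice

Let $U_1,U_2$ be constants or independent random variables, and consider

$$\dot X_1=-2X_1+X_2+U_1,\qquad \dot X_2=X_1-2X_2+U_2 .$$

The coefficient matrix has eigenvalues $-1$ and $-3$, so there is a unique equilibrium $X^*$ and it attracts all trajectories. The only cluster is $\{f_1,f_2,v_1,v_2\}$. Hence $v_2$ is not a Markov descendant of $v_1$.

Adding $3$ to the first right-hand side is a soft intervention on $f_1$ that shifts the equilibrium by $(2,1)$. It alters the distributions of both variables, so Theorem 2 applies through condition 2. Any nonzero additive input to one equation likewise shifts both variables, so these inputs satisfy Assumption 1.

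Now let an input enter only the first equation, in any way that keeps its right-hand side locally Lipschitz in $X$. Suppose that the system equilibrates at $X^*+\Delta$. The unchanged second equation gives $\Delta_1=2\Delta_2$. If either variable returns to its original value, then $\Delta=0$ and $X^*$ is an equilibrium of the new system. By the Picard–Lindelöf uniqueness theorem, the trajectory starting at $X^*$ is then constant, so neither variable responds. The second equation is symmetric. Thus no variable perfectly adapts to an input that enters a single equation.

The example also locates the gap in [1, Appendix A]. That argument excludes $M(f_i)=v_i$ on the ground that every altered variable would then be a Markov descendant of $v_i$. Here this fails for $v_2$. With the other matching, its search runs around the cluster and never finds an equation matched to a non-ancestor.

The input of Theorem 2(b) enters both equations. If $X_2$ is replaced by $X_2+I$ on both right-hand sides from time $0$ on, then

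$$X_1(t)-X_1^*=\tfrac{I}{2}\bigl(e^{-t}-e^{-3t}\bigr).$$

So $X_1$ responds and returns, as the theorem asserts.
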